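# A Short Proof of the Matrix Perceptron Mistake Bound for Even Schatten Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the mistake bound of Cavallanti, Cesa-Bianchi and Gentile for the Schatten $2p$-norm matrix Perceptron. Like the original, it covers every positive integer $p$ and real matrices of any shape, and it yields the same constants. The difficulty in this bound is to control the traces of certain products of noncommuting matrices. We cut the product of largest trace into two halves and apply the inequality $2\langle A,B\rangle\le\langle A,A\rangle+\langle B,B\rangle$ once. This replaces the Kronecker calculus and limiting argument of the original proof. It also avoids the symmetric embedding and eigenbasis expansion used in other approaches.

## 1 Introduction

A basic question about an additive online algorithm is how fast its weights can grow when it updates only on mistakes. For the Perceptron the answer comes from expanding a square, and for the $p$-norm algorithms of [5, 6] it comes from a second derivative and Hölder's inequality. When the weights form a matrix and the norm depends on its singular values, the second derivative contains products of matrices that do not commute, and a further argument is needed. Our aim is to make that argument as short as possible.

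We work in the multiview setting of Cavallanti, Cesa-Bianchi and Gentile [3]. Their main result [3, Theorem 10] is a mistake bound for the matrix Perceptron based on the Schatten $2p$-norm, where $p$ is a positive integer. They compute the Hessian of the squared norm using Kronecker products and commutation matrices. They then bound it by a trace inequality [3, Lemma 11], obtained as the limit of infinitely many Cauchy–Schwarz and Hölder steps.

The bound can also be deduced from the uniform smoothness of Schatten norms, which goes back to Tomczak-Jaegermann [11] and, with sharp constants for all exponents, to Ball, Carlen and Lieb [1]. Kakade, Shalev-Shwartz and Tewari [9] build a general analysis of matrix learning on [1]. Such a deduction is brief, but the quoted inequality contains the whole difficulty. The most direct full proof of that inequality known to us is by Juditsky and Nemirovski [8], who pass to symmetric matrices and estimate the Hessian in an eigenbasis. See [10, 13] for recent treatments.

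We keep the usual outline, a Taylor expansion followed by norm duality, and simplify the matrix step. The idea of applying Cauchy–Schwarz to a product of maximal trace is Dyson's, from his proof of the Golden–Thompson inequality (see [4, Lemma 2]). Buchholz [2] used a similar argument for the noncommutative Khintchine inequality. Our observation is that, for the products arising in a second derivative, one well-placed cut finishes the argument. No iteration is needed, and the matrices can stay rectangular.

Section 2 sets up the problem. In Section 3 we state and prove the bound, and in Subsection 3.1 we compare the proof with earlier ones.

## 2 Learning protocol and notation

Learning proceeds in trials $t=1,2,\dots$. In trial $t$ the learner sees $K$ views of an example, given as the columns of a real $d\times K$ matrix $X_t=[x_{1,t},\dots,x_{K,t}]$. It guesses a label and is then told the true label $y_t\in\{-1,+1\}$. The examples are arbitrary, and the instances need not be normalized. The loss of a reference matrix $U=[u_1,\dots,u_K]$ is the sum of the hinge losses of its columns,
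$$
\ell_t(U)=\sum_{i=1}^K\bigl[1-y_t\,u_i^\top x_{i,t}\bigr]_+\;\ge\;K-y_t\langle U,X_t\rangle, \tag{1}
$$
where $\langle A,B\rangle=\operatorname{tr}(A^\top B)$.

The Schatten norm $\|A\|_{s_r}$ is the $r$-norm of the vector of singular values of $A$. We fix an integer $p\ge1$, set $2q=\frac{2p}{2p-1}$, and abbreviate $\|\cdot\|_{s_{2p}}$ to $\|\cdot\|$. Thus
$$
\|V\|^{2p}=\|V^\top\|^{2p}=\operatorname{tr}\bigl((V^\top V)^p\bigr).
$$
The function $\frac12\|V\|^2$ is differentiable everywhere. Away from the origin it is a power of a positive polynomial. At the origin it vanishes to second order, so its gradient there is zero.

The dual norm enters the mistake bound through the classical inequality
$$
\langle A,B\rangle\le\|A\|_{s_r}\|B\|_{s_{r'}},\qquad 1<r<\infty,\quad \tfrac1r+\tfrac1{r'}=1. \tag{2}
$$
For completeness we recall its standard proof. Take singular value decompositions $A=\sum_i a_i\,e_if_i^\top$ and $B=\sum_j b_j\,\tilde e_j\tilde f_j^\top$, and put $c_{ij}=\frac12\bigl((e_i^\top\tilde e_j)^2+(f_i^\top\tilde f_j)^2\bigr)$. By Bessel's inequality, each row and each column of $(c_{ij})$ sums to at most $1$. The scalar Hölder inequality then gives
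$$
\langle A,B\rangle\le\sum_{i,j}c_{ij}a_ib_j\le\Bigl(\sum_{i,j}c_{ij}a_i^r\Bigr)^{1/r}\Bigl(\sum_{i,j}c_{ij}b_j^{r'}\Bigr)^{1/r'}\le\|A\|_{s_r}\|B\|_{s_{r'}}.
$$

## 3 The matrix Perceptron algorithm

Figure 1 shows the algorithm of [3]. The subscript of $V_s$ and $W_s$ counts updates.

> **Parameters:** Positive integer $p$.
>
> **Initialization:** $V_0=W_0=0\in\mathbb R^{d\times K}$, $s=1$.
>
> For each trial $t=1,2,\dots$:
>
> 1. Receive $X_t$ and output $\hat y_t=\operatorname{sgn}\langle W_{s-1},X_t\rangle$, breaking ties arbitrarily.
> 2. Receive $y_t$.
> 3. If $\hat y_t\ne y_t$, set $V_s=V_{s-1}+y_tX_t$ and $W_s=\nabla\frac12\|V_s\|^2$, and increase $s$ by one.

*Figure 1: The $2p$-norm matrix Perceptron.*

**Theorem 1** ([3, Theorem 10]) *Let $p$ be a positive integer and $2q=\frac{2p}{2p-1}$. Run the algorithm of Figure 1 on any sequence $(X_1,y_1),(X_2,y_2),\ldots\in\mathbb R^{d\times K}\times\{-1,+1\}$. Let $\mathcal M$ be the set of trials in which it errs, let $m=|\mathcal M|$, and let $X_{s_{2p}}=\max_{t\in\mathcal M}\|X_t\|_{s_{2p}}$. Then, for every $U\in\mathbb R^{d\times K}$,*
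$$
m\le\frac1K\sum_{t\in\mathcal M}\ell_t(U)+(2p-1)\left(\frac{X_{s_{2p}}\|U\|_{s_{2q}}}{K}\right)^2+\frac{X_{s_{2p}}\|U\|_{s_{2q}}}{K}\sqrt{\frac{2p-1}{K}\sum_{t\in\mathcal M}\ell_t(U)}\;.
$$

**Remark** It is enough to treat finite sequences with $m\ge1$. Neither side decreases when examples are appended, so the bound passes from finite prefixes to infinite sequences, with a supremum in place of the maximum.

The proof rests on one lemma. Given $V,X\in\mathbb R^{d\times K}$, call $V$ and $V^\top$ *$V$-factors*, and call $X$ and $X^\top$ *$X$-factors*. A *word* in $V$ and $X$ is a product of two $X$-factors and $2p-2$ $V$-factors in which transposed and untransposed factors alternate. Either kind may come first. For example, $V^\top XV^\top XV^\top V$ is a word when $p=3$. A cyclic shift of a word is a word with the same trace.

**Lemma 2** *Every word in $V$ and $X$ has trace at most $\|X\|^2\|V\|^{2p-2}$.*

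**Proof of Lemma 2:** Among the finitely many words, take one whose trace $M$ is largest. Read cyclically, its two $X$-factors split its $2p-2$ $V$-factors into two runs, possibly empty. The longer run has at least $p-1$ factors. Shift the word so that it begins with the $X$-factor preceding this run, and write it as $PQ$, where $P$ and $Q$ have $p$ factors each.

Then $P$ is an $X$-factor followed by $p-1$ $V$-factors. The half $Q$ contains exactly one $X$-factor, so $Q^\top Q$ is again a word. Hence
$$
2M=2\langle P^\top,Q\rangle\le\operatorname{tr}(PP^\top)+\operatorname{tr}(Q^\top Q)\le\operatorname{tr}(PP^\top)+M. \tag{3}
$$
Replacing $(V,X)$ by $(V^\top,X^\top)$ if necessary, we may assume that $P$ begins with $X$. Then $PP^\top=X(V^\top V)^{p-1}X^\top$, and (3) gives
$$
M\le\bigl\langle X^\top X,\,(V^\top V)^{p-1}\bigr\rangle\le\|X\|^2\|V\|^{2p-2}.
$$
The last step is an equality when $p=1$. For $p>1$ it is (2) with $r=p$, since $\|X^\top X\|_{s_p}=\|X\|^2$ and $\|(V^\top V)^{p-1}\|_{s_{p/(p-1)}}=\|V\|^{2p-2}$. ∎

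**Proof of Theorem 1:** Fix $V,X\in\mathbb R^{d\times K}$. For real $\tau$, let $Z=V+\tau X$ and $g(\tau)=\|Z\|^2$. We claim that
$$
g''\le2(2p-1)\|X\|^2. \tag{4}
$$
If $Z$ vanishes at some $\tau_0$, then $g(\tau)=(\tau-\tau_0)^2\|X\|^2$ and (4) is clear. Otherwise $g$ is positive and smooth. The function $g^p=\operatorname{tr}\bigl((Z^\top Z)^p\bigr)$ is the trace of a product of $2p$ factors, each affine in $\tau$. By the product rule, $(g^p)''$ is a sum of $2p(2p-1)$ traces of words in $Z$ and $X$, one for each ordered pair of distinct factors. Lemma 2 therefore gives
$$
p\,g^{p-1}g''+p(p-1)\,g^{p-2}(g')^2=(g^p)''\le2p(2p-1)\|X\|^2g^{p-1}.
$$
Dropping the nonnegative second term and dividing by $p\,g^{p-1}$ proves (4).

Now let the $s$-th mistake occur in trial $t$, and take $V=V_{s-1}$ and $X=y_tX_t$. Because the prediction was wrong, $g'(0)=2y_t\langle W_{s-1},X_t\rangle\le0$. Taylor's formula and (4) yield
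$$
\|V_s\|^2=g(1)\le g(0)+g'(0)+(2p-1)\|X\|^2\le\|V_{s-1}\|^2+(2p-1)X_{s_{2p}}^2. \tag{5}
$$
Thus $\|V_m\|^2\le(2p-1)\,m\,X_{s_{2p}}^2$. Since $V_m=\sum_{t\in\mathcal M}y_tX_t$, inequalities (1) and (2) give
$$
Km-\sum_{t\in\mathcal M}\ell_t(U)\le\langle U,V_m\rangle\le\|U\|_{s_{2q}}X_{s_{2p}}\sqrt{(2p-1)m}.
$$
Put $L=\frac1K\sum_{t\in\mathcal M}\ell_t(U)$ and $C=(2p-1)\bigl(X_{s_{2p}}\|U\|_{s_{2q}}/K\bigr)^2$. We have shown that $m\le L+\sqrt{Cm}$. Solving this quadratic inequality,
$$
\sqrt m\le\tfrac12\bigl(\sqrt C+\sqrt{C+4L}\bigr)\le\sqrt C+\sqrt L.
$$
Hence $m\le L+\sqrt{Cm}\le L+C+\sqrt{CL}$, which is the stated bound. ∎

### 3.1 Comparison with earlier proofs

The inequalities proved above are known. The first inequality in (5) is the tangent form of the sharp smoothness inequality of [1]; see [8, Example 3.3] and [13, Theorem 1.1]. The passage from $g^p$ to $g$ is standard, and the last part of the proof is the usual Perceptron argument, as in [3]. The saving lies in the bound on $(g^p)''$, for which we know three earlier routes.

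**The original route.** In [3] the Hessian is written as a $Kd\times Kd$ matrix and split into parts. A commutation matrix is removed by a semidefinite comparison, the rest is converted back into traces, and these are bounded by an infinite recursion. In our proof the product rule produces the traces directly, and one lemma treats them all alike. Taking a maximum in (3) does the work of the recursion and its limit.

**The spectral route.** The proof in [8] embeds $V$ and $X$ into symmetric matrices of order $d+K$. It expresses the Hessian through divided differences by contour integration, and then estimates those differences. For even exponents this can be shortened by using the product rule and the trace inequality of [12, Fact 2.4] or [7, Lemma 3.5]. Even the shortened version takes three steps before (2) applies: the symmetric embedding, the expansion of each trace in an eigenbasis, and a weighted mean inequality for pairs of eigenvalues. Our proof replaces all three by (3), which uses only the nonnegativity of $\langle P^\top-Q,\,P^\top-Q\rangle$. Singular vectors appear only in the proof of (2), which the other routes need as well.

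**The route through Hölder's inequality for $2p$ matrices.** Lemma 2 is a special case of $|\operatorname{tr}(A_1\cdots A_{2p})|\le\prod_i\|A_i\|$, the classical tool for even exponents. That inequality needs its own proof, usually by majorization for singular values of products or by complex interpolation. One can also follow Dyson, which requires a second extremal choice among the maximizers and a count of neighboring pairs of factors. With only two $X$-factors this extra work disappears: one half of the word is already in the form required by (2), and the other half is absorbed into the maximum.

The results of [1, 8, 13] also cover noninteger exponents. Our argument needs an even number of factors, so it covers exactly the exponents in Theorem 1.

## 4 Conclusions and open problems

We have proved the mistake bound of [3] for every positive integer $p$, with its original constants. Besides norm duality and one-variable calculus, the proof uses a single expansion of a square, applied to the two halves of a word of largest trace. For noninteger $p$ the function $\|V\|^{2p}$ is no longer a polynomial, and there is no finite set of words over which to maximize. We do not know whether an equally short argument gives the sharp constant in that case.
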